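# Relative Error Augmented Lagrangians for Convex Programming on Compact Sets: Convergence without Safeguards and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Silva proposed ending each augmented Lagrangian subproblem once its gradient is at most a fixed multiple of the constraint residual, and asked whether this rule needs safeguards. We answer the question for differentiable convex programs that are posed on a compact convex set and have a KKT pair, when the penalty parameter follows an Algencan-type update. For every tolerance parameter and every subproblem solver, the objective values converge to the optimum and the constraint violation vanishes. The multipliers converge on all problems having a primal error bound with modulus $\omega$ if and only if $\int_0^1\omega(t)^2t^{-1}dt<\infty$. They also converge on all semialgebraic problems. When the gradients are Lipschitz and the KKT system has an error bound with modulus $\omega$, an accelerated subproblem solver lets the method reach KKT residual $\epsilon$ in $O(\int_\epsilon^1\omega(t)t^{-2}dt)$ oracle calls, without knowing $\omega$. For every $\omega$, we prove a matching lower bound in high dimension for all deterministic first-order methods that access the constraint Jacobian through products with vectors.

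## 1 Introduction and motivation

The best-performing method in the computational study of Eckstein and Silva [11] was not the one they had analyzed. It was the classical method of multipliers, with no primal proximal term, an adaptive penalty parameter, and the subproblem acceptance test

$$\|\text{gradient of the augmented Lagrangian}\|\le\sigma\,\|\text{constraint residual}\|. \tag{1}$$

This is criterion (51) of [11]. To guarantee convergence, they supplemented it with summable-error safeguards from [10], and they asked whether those safeguards are necessary. Two lines of research bear on this question:

- **Approximation criteria.** The classical analysis [21] requires summable errors. Eckstein and Silva later obtained a convergent relative criterion by introducing an auxiliary sequence [12]. That criterion needs no compactness, but it differs from (1). Tests of the form (1) go back at least to Hager [14], and were analyzed for strictly convex quadratic programs by Dostál, Friedlander and Santos [9]. Related tests appear in local analyses under second-order conditions [2, 13]. The global theory of Algencan [2, 6] uses safeguarded multipliers and prescribed tolerances.

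- **First-order complexity.** Lu and Zhou [16] reach KKT residual $\epsilon$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ steps with a regularized augmented Lagrangian method. Near-optimal and optimal bounds for linear constraints appear in [7, 24]. Lower bounds of order $\epsilon^{-1}$ are given in [17, 19]. For linear programs, restarted primal-dual methods attain an optimal linear rate [3]. Restarts also exploit Hölder growth in unconstrained minimization [22].

We consider differentiable convex programs on a compact convex set that have a KKT pair. We use (1) with no summable sequence, auxiliary sequence or bound on the multipliers. The penalty parameter is multiplied by 5 whenever the constraint residual fails to halve. Our results are as follows:

- Primal convergence needs no safeguard, whatever the value of $\sigma$ and whatever the subproblem solver (Theorem 2.5).

- Convergence of the multipliers is governed by a square-Dini condition on the modulus of the primal error bound. The condition is necessary as well as sufficient (Theorem 3.2). Without it, safeguards can be needed.

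- Suppose the gradients are Lipschitz and the KKT system has an error bound with modulus $\omega$. With a suitable subproblem solver, the method needs $O(\int_\epsilon^1\omega(t)t^{-2}dt)$ oracle calls (Theorem 4.5). In high dimension, no deterministic method using the same oracle does better by more than a constant factor, for any $\omega$ (Theorem 4.8).

The last two theorems determine the oracle complexity of smooth convex programming under an arbitrary error bound. They also show that the simple rule (1) attains this complexity for all moduli at once. Other restarted methods may achieve the same upper bound, but we know of no earlier matching bounds for a general modulus.

Section 2 states the method and proves primal convergence. Section 3 treats the multipliers, and Section 4 treats complexity. Appendix A describes a subroutine of the subproblem solver.

## 2 Theoretical foundation

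Consider the problem

$$\begin{array}{ll}\min & f(x)\\ \text{ST} & g_i(x)=0,\quad 1\le i\le m_0,\\ & g_i(x)\le 0,\quad m_0<i\le m,\\ & x\in X.\end{array}\tag{2}$$

Let $K=\mathbb R^{m_0}\times\mathbb R_+^{m-m_0}$, let $\Pi$ be the projection onto $K$, and let $L(x,y)=f(x)+\langle y,g(x)\rangle$. All norms are Euclidean. The following assumption is in force throughout.

**Assumption 2.1** *The set $X\subset\mathbb R^n$ is compact and convex, with diameter $D$. The functions $f,g_1,\dots,g_m$ are convex and continuously differentiable near $X$, and $g_1,\dots,g_{m_0}$ are affine. The set $Z^*=X^*\times Y^*$ of KKT pairs is nonempty.*

We write $f^*$ for the optimal value. We say that $z=(x,y)\in X\times K$ has *defects* $(v,r)$ if

$$v\in\nabla_1L(x,y)+N_X(x),\qquad g(x)-r\in N_K(y).$$

The *KKT residual* $\operatorname{res}(z)$ is the least value of $\max\{\|v\|,\|r\|\}$ over all defects of $z$. Since $L$ is convex in $x$ and affine in $y$, any defects satisfy

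$$L(x,y')-L(x',y)\le\langle v,x-x'\rangle+\langle r,y'-y\rangle\qquad\forall (x',y')\in X\times K. \tag{3}$$

At a KKT pair $(x',y')=(x^*,y^*)$ the left side is nonnegative, so

$$\langle r,y-y^*\rangle\le\langle v,x-x^*\rangle. \tag{4}$$

We also have

$$\|\Pi g(x)\|\le\|r\|,\qquad -\|y^*\|\|r\|\le f(x)-f^*\le D\|v\|+\|y\|\|r\|. \tag{5}$$

The first two inequalities hold because $g(x)-r$ lies in the polar cone of $K$ and $L(x,y^*)\ge f^*$. The third follows from (3) with $(x',y')=(x^*,0)$.

Given $y^{k-1}\in K$ and $\alpha_k>0$, define

$$Y_k(x)=\Pi\big(y^{k-1}+\alpha_kg(x)\big),\qquad r_k(x)=\frac{Y_k(x)-y^{k-1}}{\alpha_k},\qquad L_k^+(x)=f(x)+\frac{\|Y_k(x)\|^2}{2\alpha_k}.$$

The function $L_k^+$ is the usual convex augmented Lagrangian, up to a constant, and $\nabla L_k^+(x)=\nabla_1L(x,Y_k(x))$. Hence, if $v\in\nabla L_k^+(x)+N_X(x)$, the pair $(x,Y_k(x))$ has defects $(v,r_k(x))$.

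**Algorithm 2.2 Relative Error Method of Multipliers (REMM)**

1. **Initialization:** *Choose $\sigma,\alpha_1>0$ and $y^0\in K$. Set $\rho_0=+\infty$ and $k=1$.*

2. **Iteration:**

   (a) *Find $x^k\in X$ and $v^k\in\nabla L_k^+(x^k)+N_X(x^k)$ with $\|v^k\|\le\sigma\|r_k(x^k)\|$.*

   (b) *Set $y^k=Y_k(x^k)$, $r^k=r_k(x^k)$ and $\rho_k=\|r^k\|$.*

   (c) *If $\rho_k\le\rho_{k-1}/2$, set $\alpha_{k+1}=\alpha_k$. Otherwise set $\alpha_{k+1}=5\alpha_k$. Increase $k$ and repeat.* □

Step (a) is always possible, since an exact minimizer qualifies. Step (c) is the Algencan rule [2] in the Euclidean norm, with the constants of [11]. The code in [11] applies the halving test to feasibility and complementarity separately, whereas we use the single test.

If $\rho_k=0$, then $(x^k,y^k)\in Z^*$ and the method stops, so we assume $\rho_k>0$. We call the iterations with $\alpha_k=5^j\alpha_1$ *block* $j$. An iteration that triggers an increase is *closing*. Put

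$$s_k=\|y^k-y^{k-1}\|=\alpha_k\rho_k,\qquad d_k=\operatorname{dist}(x^k,X^*),\qquad \eta_k=\max\{0,\,2\sigma d_ks_k-s_k^2\}.$$

**Lemma 2.3** *For every $y^*\in Y^*$,*

$$\|y^k-y^*\|^2\le\|y^{k-1}-y^*\|^2+\eta_k,\qquad s_k\le\operatorname{dist}(y^{k-1},Y^*)+\sigma d_k. \tag{6}$$

*If $d_k\le D_j$ throughout block $j$, then the sum of $\eta_k$ over that block is at most $9\sigma^2D_j^2$.*

*Proof.* Taking $x^*$ nearest to $x^k$ in (4) gives $\langle r^k,y^k-y^*\rangle\le\sigma\rho_kd_k$. Both parts of (6) now follow from the identities

$$\begin{aligned}\|y^k-y^*\|^2&=\|y^{k-1}-y^*\|^2+2\alpha_k\langle r^k,y^k-y^*\rangle-s_k^2,\\ s_k\rho_k&=\langle r^k,y^k-y^*\rangle+\langle r^k,y^*-y^{k-1}\rangle.\end{aligned}$$

Along the nonclosing iterations of a block, $s_k$ at least halves each time. Those with $\eta_k>0$ have $s_k<2\sigma D_j$, so their values of $s_k$ sum to at most $4\sigma D_j$. They therefore contribute at most $8\sigma^2D_j^2$. The closing iteration, if there is one, contributes at most $\sigma^2D_j^2$. □

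Thus the loss of Fejér monotonicity is bounded on each block, however long the block is, while the penalty grows geometrically from block to block.

**Lemma 2.4** *Let $y^*$ be the point of $Y^*$ nearest to $y^0$, and let $R=\|y^0-y^*\|+\sigma D$. For $k$ in block $j$,*

$$\|y^k-y^*\|\le3R\sqrt{j+1},\qquad \rho_k\le\frac{4R\sqrt{j+1}}{5^j\alpha_1}\le\frac{4R}{\alpha_1}2^{-j}. \tag{7}$$

*Proof.* Lemma 2.3 with $D_j=D$ shows that $\|y^k-y^*\|$ and $\|y^{k-1}-y^*\|$ are at most $\|y^0-y^*\|+3\sigma D\sqrt{j+1}$. The second part of (6) then gives $s_k\le4R\sqrt{j+1}$. □

**Theorem 2.5** *Under Assumption 2.1, every run of the REMM satisfies*

$$\operatorname{res}(x^k,y^k)\to0,\qquad f(x^k)\to f^*,\qquad \operatorname{dist}(x^k,X^*)\to0.$$

*If $J\ge0$ is an integer with $2^J\ge4R/(\alpha_1\epsilon)$, then at most $J(J+1)$ iterations have $\rho_k>\epsilon$.*

*Proof.* By (7), $\rho_k>\epsilon$ is possible only in blocks $0,\dots,J-1$. In each of these, it can hold for at most $J$ nonclosing iterations and one closing iteration. This proves the count, and also that $\operatorname{res}(x^k,y^k)\le\max\{1,\sigma\}\rho_k\to0$.

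By (7), $\{y^k\}$ is bounded if there are finitely many blocks, and $\rho_k\|y^k\|\to0$ in either case. So (5) gives $f(x^k)\to f^*$ and $\Pi g(x^k)\to0$. Compactness of $X$ gives $d_k\to0$. □

### 2.1 Error bounds

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that

$$\kappa(t)\stackrel{\rm def}{=}\omega(t)/t$$

is nonincreasing and $\omega(t)=t$ for $t\ge1$. A modulus is continuous, and it satisfies $\omega(t)\ge t$ and $\omega(at)\le a\,\omega(t)$ for $a\ge1$.

Problem (2) has a *KKT error bound with modulus $\omega$* if there are $H>0$ and $\delta\in(0,1]$ such that

$$\operatorname{dist}(z,Z^*)\le H\omega(t)\qquad\text{whenever }\operatorname{res}(z)\le t\le\delta. \tag{8}$$

It has a *primal error bound with modulus $\omega$* if (8) holds with $\operatorname{dist}(x,X^*)$ on the left.

## 3 Convergence of the multipliers

**Lemma 3.1** *Let $D_j$ be the largest value of $d_k$ in block $j$. If there are finitely many blocks, or if $\sum_jD_j^2<\infty$, then $\{y^k\}$ converges to a point of $Y^*$.*

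*Proof.* Lemma 2.3 gives $\sum_k\eta_k<\infty$. Hence $\|y^k-y^*\|$ converges for every $y^*\in Y^*$, and $\{y^k\}$ is bounded. Because the residuals tend to zero, every limit point $\bar y$ lies in $Y^*$. Now take $y^*=\bar y$. □

**Theorem 3.2** *Fix $\sigma,\alpha_1>0$ and a modulus $\omega$. The following are equivalent:*

*(i) On every problem satisfying Assumption 2.1 and having a primal error bound with modulus $\omega$, the multipliers of every run of the REMM converge to a point of $Y^*$.*

*(ii) $\int_0^1\omega(t)^2\,dt/t<\infty$.*

*If (ii) fails, the multipliers can fail to converge even with nine variables, a linear objective, two linear equality constraints and bounded $Y^*$.*

*Proof.* In this proof, $C$ denotes constants that may depend on the problem and the parameters.

Suppose (ii) holds and there are infinitely many blocks. By (7) and the primal error bound, $D_j\le C\omega(2^{-j})$ for large $j$. Condition (ii) is equivalent to $\sum_j\omega(2^{-j})^2<\infty$, so Lemma 3.1 applies.

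Now suppose (ii) fails. We first prescribe the multipliers and then build a problem that produces them.

1. *Step lengths.* Let $\omega_j=\omega(25^{-j})$, so that $\sum_j\omega_j^2=\infty$. Define

   $$\gamma_j=\max\{\gamma\in(0,j^{-1/2}]:\ \gamma\le\omega(5^{-j}\gamma^2)\},\qquad j\ge1.$$

   Whenever $\omega_j\ge5^{-j/2}$, the number $\min\{\omega_j,j^{-1/2}\}$ belongs to this set. That happens for infinitely many $j$, and the sets shrink as $j$ grows. Hence $\gamma_j$ is well defined and nonincreasing, and $\gamma_j^2\ge\min\{\omega_j^2,1/j\}-5^{-j}$. Cauchy's condensation test now gives $\sum_j\gamma_j^2=\infty$.

   Considering the cases $t\ge5^{-j}\gamma_j^2$ and $t<5^{-j}\gamma_j^2$ separately, we also obtain

   $$\min\{\gamma_j,\ 5^jt/\gamma_j\}\le\omega(t)\qquad\forall t>0. \tag{9}$$

   Put $h_{2j-1}=h_{2j}=c\gamma_j$, with $c>0$ so small that $h_1\le\min\{1/2,\sigma/6,\alpha_1/2\}$.

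2. *Multipliers.* Choose signs so that $b_j=\sum_{i\le j}\pm h_{2i}^2$ stays in $[-1,1]$ and passes above $1/2$ and below $-1/2$ infinitely often. Set

   $$y^0=0,\qquad y^{2j-1}=(h_{2j},b_j),\qquad y^{2j}=(0,b_j),\qquad\alpha_{2j-1}=\alpha_{2j}=5^{j-1}\alpha_1.$$

   The sequence $\{y^k\}$ does not converge. With $r^k=(y^k-y^{k-1})/\alpha_k$ and $\rho_k=\|r^k\|$, we have

   $$h_k\le\alpha_k\rho_k\le\tfrac{\sqrt5}{2}h_k,\qquad |r_2^k|\le h_k\rho_k,\qquad 1\ge\rho_1\ge\rho_2\ge\cdots.$$

   In particular, these penalties obey step (c). For all $i,k\ge1$,

   $$\langle y^k,r^k\rangle\le3h_k\rho_k,\qquad\langle y^k-y^i,r^k\rangle\le3h_k\rho_k+h_i\rho_i. \tag{10}$$

   For the second inequality, the left side is at most $\rho_k(\max\{h_i,h_k\}+2h_k)$, and $h_i>h_k$ implies $\rho_i\ge\rho_k$.

3. *The problem.* We choose unit vectors $p^1,p^2,\ldots\in\mathbb R^6$ with $\|p^i-p^k\|^2\ge8h_i/\sigma$ for all $i\ne k$. Since $h_k$ is nonincreasing, it suffices to pick each $p^k$ outside the caps of radius $(8h_i/\sigma)^{1/2}$ about the earlier points $p^i$. These caps have total area at most a constant times $c^{5/2}\sum_jj^{-5/4}$, so they cannot cover the sphere if $c$ is small.

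   For $(p,u)\in\mathbb R^6\times\mathbb R^2$, define

   $$\ell_k(p,u)=\rho_k\big(3h_k-\sigma(1-\langle p^k,p\rangle)\big)-\langle y^k,u\rangle,\qquad F=\max\{0,\ \sup_k\ell_k\}.$$

   Note that $F<3$ when $\|p\|,\|u\|\le1$. The problem is to minimize $\tau$ subject to $u=0$ over

   $$X=\{(p,u,\tau):\ \|p\|\le1,\ \|u\|\le1,\ F(p,u)\le\tau\le3\}.$$

   Its optimal value is $0$, and $0\in Y^*$. Its solutions are the points $(p,0,0)$ with $\|p\|\le1$ and $\langle p^k,p\rangle\le1-3h_k/\sigma$ for all $k$.

4. *The run.* For $i\ne k$ we have $\sigma(1-\langle p^i,p^k\rangle)\ge4h_i$. Together with (10), this shows that $F(p^k,r^k)=\ell_k(p^k,r^k)$. Let $x^k=(p^k,r^k,F(p^k,r^k))$. Then

   $$Y_k(x^k)=y^k,\qquad\nabla L_k^+(x^k)=(0,y^k,1),\qquad(\sigma\rho_kp^k,-y^k,-1)\in N_X(x^k).$$

   Hence step (a) holds with $v^k=(\sigma\rho_kp^k,0,0)$.

5. *The error bound.* Suppose $((p,u,\tau),y)$ has residual at most $t\le1/2$, so that $\|u\|\le t$. If $y\ne0$, then (3) with $y'=y$ and $x'=(0,-y/\|y\|,3)$ gives $\|y\|\le6+D$. In particular, $Y^*$ is bounded. Taking $x'=0$ instead gives $0\le\tau\le Ct$, and hence $\ell_k(p,0)\le Ct$ for all $k$.

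   By (9), $p$ violates each inequality $\langle p^k,p\rangle\le1-3h_k/\sigma$ by at most

   $$\sigma^{-1}\min\{3h_k,\ Ct/\rho_k\}\le C'\omega(t).$$

   The right sides of these inequalities are at least $1/2$. Therefore $(p/(1+2C'\omega(t)),0,0)\in X^*$, which proves the primal error bound. □

For example, the modulus $(\log(e/t))^{-\beta}$, with $0<\beta\le1$, forces convergence exactly when $\beta>1/2$. Failure thus requires extremely flat data.

**Corollary 3.3** *Under Assumption 2.1, suppose $X$ is semialgebraic and each of $f,g_1,\dots,g_m$ is semialgebraic or real analytic near $X$. Then the multipliers of every run of the REMM converge to a point of $Y^*$, even if $Y^*$ is unbounded.*

*Proof.* The Łojasiewicz inequality [5, Theorem 6.4] gives $C,\theta>0$ such that

$$\operatorname{dist}(x,X^*)\le C\big(|f(x)-f^*|+\|\Pi g(x)\|\big)^\theta\qquad\forall x\in X.$$

By (5) and (7), $D_j=O\big(((j+1)5^{-j})^\theta\big)$. Apply Lemma 3.1. □

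## 4 Oracle complexity

One *oracle call* at $(x,y)$ returns $f(x)$, $\nabla f(x)$, $g(x)$ and $\nabla g(x)^\top y$. The set $X$ is known. A gradient of $L_k^+$ costs at most two calls.

**Assumption 4.1** *On $X$, the maps $\nabla f$ and $\nabla g$ are $M$-Lipschitz, and $\|g\|,\|\nabla g\|\le M$, where $M>0$ is known. The numbers $D$, $\|y^0\|$ and $\operatorname{dist}(y^0,Y^*)$ are at most $B$, which need not be known.*

Under this assumption, $\nabla L_k^+$ is Lipschitz on $X$ with constant

$$\Lambda_k=M(1+\|y^{k-1}\|+2\alpha_kM).$$

### 4.1 The upper bound

Our subproblem solver is built from proximal steps that satisfy a Solodov–Svaiter relative error condition [23]. These steps are internal to the solver: the function being minimized is still $L_k^+$, and the acceptance test is still (1). The following lemma is proved in Appendix A.

**Lemma 4.2** *Let $\varphi$ be convex with $\Lambda$-Lipschitz gradient on $X$, let $0<\mu\le\Lambda$, and let $\hat x\in X$. With $O(\sqrt{\Lambda/\mu})$ gradient evaluations and projections onto $X$, one can compute $x\in X$ and $v\in\nabla\varphi(x)+N_X(x)$ such that*

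$$\|v\|^2\le2\mu\langle v,\hat x-x\rangle. \tag{11}$$

**Algorithm 4.3 Subproblem solver for iteration $k$, with target residual $\epsilon$**

1. **Initialization:** *Set the anchor $\hat x=x^{k-1}$ and the level $t=\rho_{k-1}$. If $k=1$, take any $\hat x\in X$ and $t=1$.*

2. **Phase:** *For $\mu=\Lambda_k,\Lambda_k/4,\Lambda_k/16,\ldots$, compute $(x,v)$ by Lemma 4.2 with $\varphi=L_k^+$, and apply these tests in order:*

   (a) *If $\max\{\|v\|,\|r_k(x)\|\}\le\epsilon$, stop the whole method and output $(x,Y_k(x))$.*

   (b) *If $\|v\|\le\sigma\|r_k(x)\|$, return $(x^k,v^k)=(x,v)$.*

   (c) *If $\|v\|\le\sigma t/2$, set $\hat x=x$ and $t=\|v\|/\sigma$, and begin a new phase.* □

In the rest of this subsection, $C$ denotes constants depending only on $\sigma,\alpha_1,M,B,H$ and $\delta$. They do not depend on $\omega$, $\epsilon$ or the dimensions. We write $\bar\sigma=\max\{1,\sigma\}$.

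**Lemma 4.4** *Suppose Assumptions 2.1 and 4.1 and the KKT error bound (8) hold. Consider a phase of iteration $k$ with level $t$. Then*

*(i) $\alpha_k\le C\kappa(t)$;*

*(ii) the phase uses at most $C\sqrt{\alpha_k\kappa(t)}$ oracle calls and projections;*

*(iii) if iteration $k$ is completed, then $\rho_k\le t\,(1+C\kappa(t)/\alpha_k)$.*

*Proof.* We first show that

$$\operatorname{dist}(\hat x,X^*)\le C\omega(t),\qquad\operatorname{dist}(y^{k-1},Y^*)\le C\omega(t)+\alpha_kt, \tag{12}$$

and that the term $\alpha_kt$ can be omitted in the first phase of an iteration.

In the first phase of iteration 1, this is immediate. In any other phase, the anchor belongs to a pair $(\hat x,\hat y)$ with residual at most $\bar\sigma t$. Here $\hat y=y^{k-1}$ in a first phase, and $\|\hat y-y^{k-1}\|\le\alpha_kt$ otherwise.

If $\bar\sigma t\le\delta$, then (12) follows from (8). If $\bar\sigma t>\delta$, then $\omega(t)\ge\delta/\bar\sigma$, so it suffices to bound both distances by $C$. The first is at most $D$. For the second, either $k=1$ or $\rho_{k-1}\ge t>\delta/\bar\sigma$. In the latter case, (7) bounds the block index of iteration $k-1$, and hence bounds the distance. This proves (12).

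Part (i) is clear in block 0, since $\kappa\ge1$. For a later block, let $l$ be the closing iteration of the preceding block, so that $\rho_{l-1}<2\rho_l$. Apply (6), and then (12) to the first phases of iterations $l$ and $l+1$:

$$\alpha_l\rho_l\le\operatorname{dist}(y^{l-1},Y^*)+\sigma d_l\le C\omega(\rho_{l-1})+C\omega(\rho_l)\le C\omega(\rho_l).$$

Every level $t$ in the current block is at most $\rho_l$. Hence $\alpha_k=5\alpha_l\le C\kappa(\rho_l)\le C\kappa(t)$.

For the remaining parts, put $\Delta=\sigma\operatorname{dist}(\hat x,X^*)+\operatorname{dist}(y^{k-1},Y^*)$. Let $(x,v)$ be a trial pair of the phase, with $r=r_k(x)$. In (4), take $y=y^{k-1}+\alpha_kr$, with $x^*$ nearest to $\hat x$ and $y^*$ nearest to $y^{k-1}$. Combining the result with (11) gives

$$\alpha_k\|r\|^2+\frac{\|v\|^2}{2\mu}\le\Delta\max\{\|v\|/\sigma,\ \|r\|\}. \tag{13}$$

If test (b) fails, (13) gives $\|v\|\le2\mu\Delta/\sigma$. The phase therefore ends no later than the first $\mu\le\sigma^2t/(4\Delta)$. Summing a geometric series, its cost is at most $C(1+\sqrt{\Lambda_k\Delta/t})$. Now $\Lambda_k\le C\alpha_k$ by (7), and $\Delta/t\le C\kappa(t)$ by (12) and (i). This proves (ii).

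If test (b) succeeds, (13) and (12) give $\alpha_k\rho_k\le\Delta\le C\omega(t)+\alpha_kt$, where $t$ is the level of the last phase. The right side is nondecreasing in $t$, and earlier phases of the iteration have larger levels. This proves (iii). □

The residuals need not decrease monotonically, so the method may visit a level many times. Part (iii) shows that many visits can occur only while the penalty is small, and by (ii) such visits are cheap.

**Theorem 4.5** *Suppose Assumptions 2.1 and 4.1 and the KKT error bound (8) hold, and let $0<\epsilon\le1/2$. The REMM with Algorithm 4.3 outputs a pair with KKT residual at most $\epsilon$ after at most*

$$C\int_\epsilon^1\frac{\omega(t)}{t^2}\,dt$$

*oracle calls and projections. The method does not use $\omega$, $H$, $\delta$ or $B$.*

*Proof.* By test (a) and (7), all levels lie in $(\epsilon/\bar\sigma,C]$. Fix $u=2^i$, with $i$ an integer, and consider the phases with level in $[u,2u)$. Each iteration contains at most one of them.

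Suppose that a block with penalty $\alpha$ contains such phases in iterations $k_1<\dots<k_q$. By Lemma 4.4(i), $\alpha\le C\kappa(u)$. If $q\ge2$, then the iterations strictly between $k_1$ and $k_q$ are nonclosing, so Lemma 4.4(iii) gives

$$u\le\rho_{k_q-1}\le2^{-(q-2)}\rho_{k_1}\le2^{-(q-2)}\,2u\,\big(1+C\kappa(u)/\alpha\big).$$

In all cases, therefore, $q\le C(\kappa(u)/\alpha)^{1/4}$. By Lemma 4.4(ii), the total cost of these phases over all blocks is at most

$$C\sum_{j:\ 5^j\alpha_1\le C\kappa(u)}(5^j\alpha_1)^{1/4}\,\kappa(u)^{3/4}\le C\kappa(u).$$

Finally, the sum of $\kappa(u)$ over the powers of two in $(\epsilon/(2\bar\sigma),C]$ is at most $C\int_\epsilon^1\kappa(t)\,dt/t$. The total cost is thus finite, so the method stops, and it can stop only through test (a). □

Some examples, for small $\epsilon$:

| $\omega(t)$ on $(0,1]$ | order of the bound |
|---|---|
| $1$ | $\epsilon^{-1}$ |
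| $1/\log(e/t)$ | $\epsilon^{-1}/\log\epsilon^{-1}$ |
| $t^\theta$, $0<\theta<1$ | $\epsilon^{\theta-1}$ |
| $t\log(e/t)$ | $\log^2\epsilon^{-1}$ |
| $\min\{1,\beta t\}$, $\beta\ge1$ | $\beta\log(1/(\beta\epsilon))$ |

**Corollary 4.6** *Fix a problem satisfying Assumptions 2.1 and 4.1. As $\epsilon\to0$, the cost of the REMM with Algorithm 4.3 is*

*(i) $o(\epsilon^{-1})$ if $Y^*$ is bounded;*

*(ii) $O(\epsilon^{\theta-1})$ for some $\theta\in(0,1)$ if $Y^*$ is bounded and the data are semialgebraic;*

*(iii) $O(\log\epsilon^{-1})$ if $f$ is linear or quadratic, $g$ is affine and $X$ is a polytope.*

*Proof.* Let $Q(y)=\min_{x\in X}L(x,y)$. If $\operatorname{res}(x,y)\le t$, then (3) gives $f^*-Q(y)\le t(D+\|y-y^*\|)$. When $Y^*$ is bounded, the concave function $Q$ decreases at least linearly at infinity in $K$. The pairs with small residual then form a bounded set, so

$$e(t)=\sup\{\operatorname{dist}(z,Z^*):\operatorname{res}(z)\le t\}\to0\qquad\text{as }t\to0.$$

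Normalizing the least concave majorant of $t+e(\min\{t,\delta\})$ on $[0,1]$, for small $\delta$, gives (8) with $\omega(t)\to0$. This proves (i). In case (ii), $e$ is semialgebraic, so $e(t)=O(t^\theta)$. In case (iii), the KKT operator is polyhedral, so $e(t)=O(t)$ by [20]. □

### 4.2 The lower bound

We use a bidiagonal chain and a resisting oracle, in the tradition of [17, 19]. The new ingredient is a division of the chain into stages of different lengths. Each stage is confined to its own scale in both the primal and the dual space, so that a single problem reproduces $\omega$ at all the relevant scales.

Fix a modulus $\omega$ and $0<\epsilon\le1/200$. Let $J$ be the largest integer with $2^{J-1}\omega(200\epsilon)\le1$, and put $w_j=2^{J-j}\omega(200\epsilon)$ for $1\le j\le J$. Then $1/2<w_1\le1$. Let $t_J=200\epsilon$, and for $j<J$ choose $t_j\le1$ with $\omega(t_j)=w_j$. Put

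$$n_j=\lceil\kappa(t_j)\rceil\le2w_j/t_j,\qquad N=n_1+\dots+n_J.$$

The numbers $n_j$ are nondecreasing. With $t_0=1$, the integral of $\omega(t)/t^2$ over $[t_j,t_{j-1}]$ is at most $2w_j/t_j\le2n_j$. Its integral over $[\epsilon,t_J]$ is at most $w_J/\epsilon\le200n_J$. Hence

$$\int_\epsilon^1\frac{\omega(t)}{t^2}\,dt\le202N. \tag{14}$$

*Stage* $j$ consists of $n_j$ *chain* coordinates and $2N$ *idle* coordinates. We number the chain coordinates $1,\dots,N$ in order of stage, and write $p_{[j]}$ for the part of a vector $p$ in stage $j$. Let $a$ equal $w_j/\sqrt{n_j}$ on the chain coordinates of stage $j$, and zero on idle coordinates. Let $A$ be the identity on idle coordinates, and on the chain let

$$(Ap)_1=p_1,\qquad(Ap)_i=p_i-\frac{a_i}{a_{i-1}}\,p_{i-1}\quad(2\le i\le N).$$

Then $\|A\|\le2$, and $b=Aa$ is supported on the first chain coordinate. With $x=(p,u,\tau)$ and $\tau\in\mathbb R^J$, consider

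$$\begin{array}{ll}\min&\sum_j\big(w_j\tau_j+\tfrac12\tau_j^2\big)\\ \text{ST}&Ap-b-u=0,\\ &x\in X=\{\|p_{[j]}\|\le2w_j,\ \|u_{[j]}\|\le\tau_j\ \ \forall j,\ \ \|\tau\|\le1\}.\end{array}\tag{15}$$

A KKT pair is given by $x^*=(a,0,0)$ and $y^*=0$. Since $\|w\|\le2/\sqrt3$, Assumption 4.1 holds with $y^0=0$ and $M=B=8$.

**Lemma 4.7** *Let $z=(x,y)$ have residual at most $t>0$ in (15), and let $E=\|z-(x^*,0)\|$. If $t\le t_l/32$, then*

$$E\le56\,n_lt+8W_l,\qquad\text{where }W_l=\Big(\sum_{j>l}w_j^2\Big)^{1/2}. \tag{16}$$

*Moreover, (15) satisfies (8) with $H=1024$ and $\delta=1/4$.*

*Proof.* On the chain, $(A^{-1})_{ii'}=a_i/a_{i'}$ for $i\ge i'$, and the other entries vanish. The $(j,j')$ block of $A^{-1}$ is thus zero for $j<j'$, and has norm at most $n_{j'}2^{j'-j}$ for $j\ge j'$.

Let $P$ be the projection onto stages $1,\dots,l$. Bounding row and column sums of the block norms gives $\|A^{-1}P\|\le2n_l$. Also $A^{-\top}P=(PA^{-1}P)^\top$. It follows that, for any unit vector $e$, the vectors $A^{-1}Pe$ and $A^{-\top}Pe$ have norm at most $2n_l$, and their parts in stage $j$ have norm at most $2n_lw_j/w_l$.

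Write $\xi=p-a$ and $q_j=\max\{0,\|y_{[j]}\|-w_j\}$, and let $\theta=8t$. Since $t\le t_l/32$, we have $2n_l\theta\le w_l$. Interpreting $0/0$ as $0$, define

$$y'=\theta\frac{A^{-\top}P\xi}{\|P\xi\|},\qquad p'=a-\theta\frac{A^{-1}Py}{\|Py\|},\qquad\tau'=\theta\frac{q}{\|q\|},\qquad u'_{[j]}=\tau'_j\frac{y_{[j]}}{\|y_{[j]}\|}.$$

By the preceding estimates, $x'=(p',u',\tau')\in X$ and $\|y'_{[j]}\|\le w_j$ for all $j$. Therefore

$$\begin{aligned}L(x,y')&\ge\tfrac12\|\tau\|^2+\theta\|P\xi\|\ge\theta\big(\|\tau\|+\|P\xi\|\big)-\tfrac12\theta^2,\\ L(x',y)&\le\tfrac12\theta^2-\theta\big(\|Py\|+\|q\|\big).\end{aligned}$$

The right side of (3) is at most $t(2E+6n_l\theta)$. Dividing (3) by $\theta$, we obtain

$$\|\tau\|+\|P\xi\|+\|Py\|+\|q\|\le8t+E/4+6n_lt.$$

On the other hand, $\|u\|\le\|\tau\|$, $\|\xi-P\xi\|\le3W_l$ and $\|y-Py\|\le\|q\|+W_l$. Hence

$$E\le2(8t+E/4+6n_lt)+4W_l,$$

which gives (16).

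To prove (8), first suppose $t\le t_1/32$, and take the largest $l$ with $t\le t_l/32$. Then $n_lt\le2\kappa(t_l)t\le2\omega(t)$. Either $l=J$ and $W_l=0$, or

$$W_l\le w_l=2\omega(t_{l+1})\le2\omega(32t)\le64\,\omega(t).$$

Thus $E\le624\,\omega(t)$.

Now suppose $t_1/32<t\le1/4$, so that $\omega(t)\ge1/64$. Use (3) with $y'=0$, $p'=a$, and $(u',\tau')$ defined as above with $\theta=1$. This gives $\|q\|\le\frac12+t(2E+2)\le1+E/2$. Since $E\le4\|w\|+2+\|q\|\le7+\|q\|$, we conclude that $E\le16\le1024\,\omega(t)$. □

**Theorem 4.8** *Let $\omega$ be any modulus and let $0<\epsilon\le1/200$. For every deterministic method using the oracle of this section, there is a finite-dimensional problem with the following properties. It has a quadratic objective and linear equality constraints. It satisfies Assumption 2.1, Assumption 4.1 with $y^0=0$ and $M=B=8$, and (8) with $H=1024$ and $\delta=1/4$. On this problem, the method needs more than*

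$$\frac1{404}\int_\epsilon^1\frac{\omega(t)}{t^2}\,dt$$

*oracle calls to output a pair with KKT residual at most $\epsilon$. This holds even if the method knows $\omega$, $f$ and $X$.*

*Proof.* In (15), replace $A$ by $VAU^\top$ and $b$ by $Vb$, where $U$ and $V$ are orthogonal and block diagonal with respect to the stages. This is an orthogonal change of variables that leaves $f$ and $X$ unchanged, so the stated properties are preserved. The only unknown parts of an oracle answer are $V(AU^\top p-b)$ and $UA^\top V^\top y$.

We fix the columns of $U$ and $V$ as the queries arrive, counting the output as a final query. Before query $l\le N$, the fixed columns will be:

- chain columns $1,\dots,l-1$ of $U$;
- chain columns $1,\dots,l$ of $V$;
- $2(l-1)$ idle columns in each stage, with the same indices in $U$ and $V$.

Initially we fix the first chain column of $V$ arbitrarily. When query $l$ arrives, we fix one new idle column of $U$ in each stage so that $p$ lies in the span of the fixed columns of $U$. Using a second new idle index in each stage, we do the same for $y$ and $V$. We then fix the matching idle columns of the other matrix, chain column $l$ of $U$, and, if $l<N$, chain column $l+1$ of $V$. These last choices are arbitrary subject to orthonormality.

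However $U$ and $V$ are completed, $U^\top p$ vanishes on chain coordinates $i\ge l$, and $V^\top y$ vanishes on chain coordinates $i>l$. Since $A$ is bidiagonal on the chain, the answer involves only fixed columns. The process is therefore consistent.

Suppose the method gives its output after at most $\lfloor N/2\rfloor$ calls. Then $U^\top p$ vanishes on the last $\lceil N/2\rceil$ chain coordinates. These include at least half of the chain coordinates of stage $J$, so $E\ge w_J/\sqrt2$. If the output had residual at most $\epsilon=t_J/200$, then (16) with $l=J$ would give $E\le56n_J\epsilon\le0.56\,w_J$, a contradiction. Hence more than $N/2$ calls are needed, and (14) completes the proof. □

### 4.3 Conclusions

For convex programs on compact sets that have a KKT pair, the penalty update does most of the work for which the safeguards in [11] were introduced. It secures primal convergence on every such problem, and dual convergence on every semialgebraic one. With a suitable subproblem solver and Lipschitz gradients, the resulting method is optimal, up to a constant, for every error bound modulus.

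The results have several limits. They use compactness of $X$ and the adaptive penalty rule, and they say nothing about nonconvex problems. The example in Theorem 3.2 has a nonpolyhedral $X$ and an adversarial subproblem solver. Theorem 4.5 concerns Algorithm 4.3, and we do not know whether the nonlinear conjugate gradient solver used in [11] satisfies a comparable bound.

## A Computing the proximal step

We prove Lemma 4.2 by recursive regularization, an idea due to Allen-Zhu [1] and developed by Lan, Ouyang and Zhang [15]. Related acceleration schemes appear in [4, 8].

We use the following property of Nesterov's method [18, Theorem 2]. Let a convex function have $\Lambda'$-Lipschitz gradient on $X$, with minimizer $\bar x$ over $X$. Starting from $x_0\in X$, the method uses $T$ gradient evaluations in $X$ and $O(T)$ projections to achieve objective error at most $2\Lambda'\|x_0-\bar x\|^2/T^2$. If the function is $\mu'$-strongly convex, the distance to $\bar x$ is therefore reduced by the factor $\eta=1/150$ in $O(\sqrt{\Lambda'/\mu'})$ steps.

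*Proof of Lemma 4.2.* Let $J\ge1$ be the least integer with $4^J\mu>\Lambda$. Starting from $x_0=\hat x$, define

$$\varphi_j=\varphi+\sum_{i=0}^j\frac{4^i\mu}{2}\|\cdot-x_i\|^2,\qquad\bar x_j=\arg\min_X\varphi_j.$$

For $j=1,\dots,J$, we obtain $x_j$ by applying Nesterov's method to $\varphi_{j-1}$, starting at $x_{j-1}$, so that

$$\|x_j-\bar x_{j-1}\|\le\eta\|x_{j-1}-\bar x_{j-1}\|.$$

Each $\varphi_j$ is $4^j\mu$-strongly convex and has $7\Lambda$-Lipschitz gradient. The costs therefore form a geometric series with sum $O(\sqrt{\Lambda/\mu})$.

The inequalities $\varphi_j(\bar x_j)\le\varphi_j(\bar x_{j-1})$ and $\varphi_{j-1}(\bar x_{j-1})\le\varphi_{j-1}(\bar x_j)$ imply $\|x_j-\bar x_j\|\le\|x_j-\bar x_{j-1}\|$. With $d=\|\hat x-\bar x_0\|$, it follows that

$$\|x_j-\bar x_j\|\le\eta^jd,\qquad\|x_{j+1}-x_j\|\le2\eta^jd.$$

Let $x$ be the result of one projected gradient step for $\varphi_J$ from $x_J$, with stepsize $1/(7\Lambda)$. Such a step does not increase the distance to $\bar x_J$. Hence $\|x-x_J\|\le2\eta^Jd$, and $\|x-x_j\|\le4\eta^jd$ for $1\le j\le J$. The vector

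$$\tilde v=\nabla\varphi_J(x)-\nabla\varphi_J(x_J)-7\Lambda(x-x_J)$$

lies in $\nabla\varphi_J(x)+N_X(x)$, and $\|\tilde v\|\le28(4\eta)^J\mu d$. Put

$$v=\tilde v-\sum_{i=0}^J4^i\mu(x-x_i)\in\nabla\varphi(x)+N_X(x).$$

Then

$$\|v+\mu(x-\hat x)\|\le28(4\eta)^J\mu d+4\mu d\sum_{i\ge1}(4\eta)^i\le144\,\eta\mu d.$$

Also $\|x-\hat x\|\ge d-\|x_1-\bar x_0\|-\|x-x_1\|\ge(1-5\eta)d=145\,\eta d$. Hence $\|v+\mu(x-\hat x)\|\le\mu\|x-\hat x\|$, and squaring gives (11). □
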